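# REMOVING ROUGH, NEARLY GAUSSIAN NOISE FROM CHAOS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An orbit $x_n=F^n(x_0)$ of a homeomorphism of a compact subset of $\mathbb R^d$ is observed as $y_n=x_n+e_n$. The errors are i.i.d., with a continuous even density comparable to a Gaussian density. Two results are proved. (1) The density can be chosen so that, at all small noise amplitudes, every orbit can be recovered in average mean square if and only if $F$ is asymptotically $h$-expansive, as every $C^\infty$ diffeomorphism is. The density depends on $F$, but its ratio to the Gaussian may be taken uniformly close to 1. (2) Suppose that $x_0$ is drawn from a Gibbs state on a mixing Axiom A basic set with exactly two distinct Lyapunov exponents $\lambda_u>0>-\lambda_s$, and that the Hellinger affinity between the density and its translate by $t$ is $1-(c+o(1))/\log(1/|t|)$. Then recovery is possible at small amplitudes if $c(1/\lambda_u+1/\lambda_s)>1$, and impossible at every amplitude if $c(1/\lambda_u+1/\lambda_s)<1$.

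## 1. Introduction

Lalley [9] asked when an orbit $x_n=F^n(x_0)$ of an Axiom A diffeomorphism can be extracted from a time series
$$y_n=x_n+e_n$$
with independent errors. He showed that small bounded errors can be removed by averaging. Gaussian errors cannot be removed by any method, however small their variance, because the two orbits of a homoclinic pair give equivalent laws to the data. He remarked that this argument applies to many other error distributions. Lalley and Nobel [10] carried it out for densities with large support whose logarithm is Lipschitz on average, and they extended the positive result to expansive maps. See [13] for a survey. Unbounded noise can be removed from signals of zero entropy [6], from specially encoded signals [8], and from various other classes [12], but those results do not cover the typical orbits of an Axiom A attractor.

It is natural to conclude that the obstacle is the tail of the error distribution. We test this conclusion with the following question: *if the error density is continuous, and everywhere within one percent of a Gaussian density, must recovery fail?*

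The answer is no. For every $C^\infty$ diffeomorphism and every compact invariant set, hyperbolic or not, there is such a density which, at small amplitudes, can be removed from every orbit. A variant of Lalley's filter does this without knowing the map or the density. The homeomorphisms with this property are exactly the asymptotically $h$-expansive ones (Theorem 2).

What matters is the modulus of continuity of the density. For Gibbs states on mixing Axiom A sets the critical modulus is logarithmic, and the critical constant is bounded above and below in terms of the Lyapunov exponents (Theorem 3). The bounds coincide when there is one positive and one negative exponent, as on surfaces and for Smale's solenoid. The transition does not occur where the homoclinic argument breaks down. There is a range of densities for which any two orbits give mutually singular laws to the data, and yet the orbit cannot be recovered.

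The removable densities oscillate on very fine scales, and we do not offer them as models of measuring devices. We give no rates of convergence. We also leave undecided the critical case itself, and the gap between the two bounds when there are more than two exponents.

## 2. Background: Gibbs States, Lyapunov Exponents, and Tail Entropy

**2.1. Conventions.** Throughout, $F$ is a homeomorphism of a compact set $\Lambda\subset\mathbb R^d$, and $z_n=F^n(z)$ for $z\in\Lambda$. Invariant measures are probability measures. A *joining* is a random pair $(x_0,x_0')$ whose law is $F\times F$-invariant. We write $H$ for entropy and $I$ for mutual information, with natural logarithms. Constants $C$ may change from line to line. When $F$ is the restriction of a diffeomorphism, the phase space is a smooth embedded submanifold of $\mathbb R^d$, for instance an open set.

**2.2. Gibbs States.** Let $\Lambda$ be a topologically mixing Axiom A basic set of a $C^2$ diffeomorphism, with more than one point. A Markov partition provides a mixing one-step shift of finite type $(\Sigma,S)$ and a Hölder surjection $\pi:\Sigma\to\Lambda$ with $\pi S=F\pi$. A *Gibbs state* $\mu$ is the image of the Gibbs measure of a Hölder potential on $\Sigma$, which we also call $\mu$. We use three standard facts. See [3] for the first two and [18], applied to $S^L$, for the third.

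(G1) The measure $\mu$ is mixing, and almost every point has a unique itinerary $\omega\in\Sigma$.

(G2) There is $C_0$ such that $C_0^{-1}\le \mu[ab]/(\mu[a]\mu[b])\le C_0$ whenever the concatenation $ab$ of two words is admissible.

(G3) For continuous $\psi$, $L\ge1$ and $\varepsilon>0$, the probability that $k^{-1}\sum_{i=1}^k\psi(S^{iL}\omega)$ differs from $\int\psi\,d\mu$ by more than $\varepsilon$ decays exponentially in $k$.

**2.3. Lyapunov Exponents.** Let $\lambda_u^-\le\lambda_u^+$ be the smallest and largest positive exponents of $\mu$. Let $\lambda_s^-\le\lambda_s^+$ be the smallest and largest absolute values of the negative exponents. As $L\to\infty$,
$$\frac1L\int\log\|DF^L|E^s\|\,d\mu\to-\lambda_s^-,\qquad \frac1L\int\log\|DF^{-L}\|\,d\mu\to\lambda_s^+ .\tag{1}$$
The same formulas hold with $F^{-1}$ in place of $F$ and $u$ in place of $s$.

**2.4. Tail Entropy.** Return to a general homeomorphism, and put $d_n(z,z')=\max_{0\le i<n}|z_i-z_i'|$. Let $N(n,\delta,\eta)$ be the least $N$ such that every subset of $\Lambda$ of $d_n$-diameter at most $\delta$ can be covered by $N$ sets of $d_n$-diameter at most $\eta$. The *tail entropy* of Misiurewicz [15] is
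$$h^*=\lim_{\delta\to0}\lim_{\eta\to0}\limsup_{n\to\infty}\frac1n\log N(n,\delta,\eta),$$
and $F$ is *asymptotically $h$-expansive* if $h^*=0$. See [4] for an account.

Expansive homeomorphisms have $h^*=0$. By Buzzi's theorem [5], so does every $C^\infty$ self-map of a compact manifold. The same then holds for a $C^\infty$ diffeomorphism restricted to any compact invariant set, since the restriction extends to a $C^\infty$ self-map of a large torus. For each finite $r$ there are $C^r$ diffeomorphisms with $h^*>0$ [14, 15].

## 3. Signal Extraction

**3.1. Nearly Gaussian Noise.** Let $g$ be the standard Gaussian density on $\mathbb R^d$. Call a probability density $p$ *nearly Gaussian* if it is continuous and even, and $p/g$ is bounded above and away from zero. The following is assumed from now on.

**Hypothesis 1.** *The errors $e_n$ are i.i.d. and independent of $x_0$, with density $p_\sigma(u)=\sigma^{-d}p(u/\sigma)$, where $p$ is nearly Gaussian and $\sigma>0$.*

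An invariant measure $\mu$ is *recoverable* if, when $x_0$ has law $\mu$, it is almost surely equal to a measurable function of $y=(y_n)_{n\in\mathbb Z}$. Define
$$B(t)=-\log\int\sqrt{p(u)p(u-t)}\,du,\qquad B_\sigma(t)=B(t/\sigma).$$
The function $B$ is continuous and even, vanishes only at $0$, and equals $|t|^2/8+O(1)$. The *lower and upper roughness* of $p$ are
$$c_-=\liminf_{t\to0}B(t)\log\frac1{|t|},\qquad c_+=\limsup_{t\to0}B(t)\log\frac1{|t|}.$$
The regularity condition of [10] implies $B(t)=O(|t|)$, and hence $c_+=0$. Uniform closeness to the Gaussian, on the other hand, places no restriction on the roughness.

**Proposition 1.** *Fix $\varepsilon>0$. Each of the following can be achieved by a nearly Gaussian density with $|p/g-1|\le\varepsilon$:*

*(a) $c_-=c_+=c$, for any prescribed $c\in[0,\infty)$;*

*(b) $B(t)>\beta(|t|)$ for all small $t\ne0$, for any prescribed nondecreasing function $\beta$ with $\beta(0+)=0$.*

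The construction is given in the Appendix.

**3.2. A Smoothing Algorithm.** Partition $\mathbb R^d$ into the dyadic cubes of side $2^{-k}$ that tile $[-2^k,2^k)^d$, together with one exterior cell. The *$k$-context* of an index $n$ is the list of cells containing $y_{n+j}$ for $0<|j|\le k$. Note that $y_n$ itself is omitted.

Choose integers $\kappa=\kappa_m\to\infty$ with $\kappa_m^2=o(\log m)$. Given $y_0,\dots,y_{m-1}$ and $n\in[\kappa,m-\kappa)$, let $A_n$ be the set of indices in $[\kappa,m-\kappa)$ with the same $\kappa$-context as $n$. Put
$$\hat x_n=\frac1{|A_n|}\sum_{\nu\in A_n}y_\nu ,$$
and put $\hat x_n=y_n$ for the remaining indices. This is the binned form of Lalley's Algorithm D, with shrinking bins and with the center of the window left out. The last device is familiar from [17] and [2]. The risk of the algorithm is
$$\mathcal R_m(z)=E\Big(\frac1m\sum_{n=0}^{m-1}|\hat x_n-x_n|^2\ \Big|\ x_0=z\Big).$$

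**Theorem 1.** *(a) If $\mu$ is recoverable then $\int\mathcal R_m\,d\mu\to0$. If it is not, then no sequence of estimators has $\mu$-averaged risk tending to zero.*

*(b) If every invariant measure is recoverable then $\sup_{z\in\Lambda}\mathcal R_m(z)\to0$.*

**3.3. Recovery of All Orbits.**

**Theorem 2.** *For a homeomorphism $F$ of a compact set $\Lambda\subset\mathbb R^d$, the following are equivalent.*

*(i) $F$ is asymptotically $h$-expansive.*

*(ii) For every $\varepsilon>0$ there is a nearly Gaussian $p$ with $|p/g-1|\le\varepsilon$ such that $\sup_{z\in\Lambda}\mathcal R_m(z)\to0$ for each sufficiently small $\sigma$.*

*(iii) For some nearly Gaussian $p$ and some $\sigma>0$, every invariant measure is recoverable.*

The amplitude $\sigma$ stays fixed as $m\to\infty$. By section 2.4, statement (ii) holds on every compact invariant set of a $C^\infty$ diffeomorphism, such as a Hénon map. For every finite $r$, it fails for some $C^r$ diffeomorphism.

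**3.4. The Critical Roughness.**

**Theorem 3.** *Let $\mu$ be a Gibbs state on a mixing Axiom A basic set, as in section 2.2, and let $p$ be nearly Gaussian.*

*(a) If $c_+(1/\lambda_u^-+1/\lambda_s^-)<1$, then $\mu$ is not recoverable for any $\sigma>0$.*

*(b) If $c_-(1/\lambda_u^++1/\lambda_s^+)>1$, then $\mu$ is recoverable for all sufficiently small $\sigma$.*

3.4.1. *Consequences.* (A) If the only exponents are $\lambda_u$ and $-\lambda_s$, with any multiplicities, then the critical roughness is
$$c_*=\Big(\frac1{\lambda_u}+\frac1{\lambda_s}\Big)^{-1}.$$
For Smale's solenoid with contraction ratio $\alpha$ this is $(1/\log2+1/\log\alpha^{-1})^{-1}$. On a surface, Young's formula [19] $\dim\mu=h(\mu)(1/\lambda_u+1/\lambda_s)$ shows that $c_*$ is the entropy of $\mu$ divided by its dimension.

(B) A single density with $c_-=\infty$ serves for all Gibbs states on all mixing basic sets in $\mathbb R^d$. Only the permissible amplitudes vary.

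(C) Distinct orbits satisfy $|z_n-z_n'|\ge C^{-|n|}|z-z'|$. If $c_->0$, it follows that $\sum_nB_\sigma(z_n-z_n')=\infty$, so the two laws of $y$ are mutually singular by Kakutani's theorem [7]. Thus, for positive roughness, part (a) proves impossibility although every pair of orbits can be distinguished without error.

The constant in Theorem 3 has a simple explanation. An orbit that rejoins the true one, and leaves it again $\ell$ steps later, accumulates a cost $\sum B_\sigma(x_n'-x_n)$ of about $c(1/\lambda_u+1/\lambda_s)\log\ell$. The choice of the departure time is worth $\log\ell$ in entropy. This is the balance that Thouless [16] identified in the Ising chain with inverse square interactions.

## 4. Information Inequalities

Let $K(t)=\int p(u)\log(p(u)/p(u-t))\,du$. This is an even function of $t$.

**Lemma 1.** *We have $K(t)\le C+|t|^2/2$ for all $t$, and $K(t)\le C(B(t)+|t|)$ for $|t|\le1$.*

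*Proof.* Put $q(u)=p(u-t)$. Then $\log(p/q)\le C-\langle u,t\rangle+|t|^2/2$, which gives the first bound. For the second, integrate the elementary inequality
$$p\log(p/q)-p+q\le C(\sqrt p-\sqrt q)^2\big(1+\log^+(p/q)\big).$$
Here $\log^+(p/q)\le C+|u||t|$. Use $\int(\sqrt p-\sqrt q)^2\le2B(t)$ for the constant term, and $(\sqrt p-\sqrt q)^2\le p+q$ for the term $|u||t|$. □

For a random sequence such as $y$, write $y^n=(y_0,\dots,y_{n-1})$.

**Lemma 2.** *Let $\mu$ be recoverable, and let $Q_i$ be the cell containing $x_i$ in a finite Borel partition of $\Lambda$. Then $H(Q^n\mid y^n)=o(n)$.*

*Proof.* By stationarity and subadditivity, $H(Q^n\mid y^n)\le nH(Q_0\mid y_{-k},\dots,y_k)+O(k)$. The conditional entropy on the right tends to zero as $k\to\infty$, by martingale convergence. □

Given a joining, an *$(n,\eta)$-description* is a finite-valued Borel function $J$ of $(x_0,x_0')$, together with Borel maps $w_i$ into $\mathbb R^d$, such that $|w_i(x_0,J)-x_i'|\le\eta$ almost surely for $0\le i<n$. The *rate* of the joining is
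$$R=\lim_{\eta\to0}\ \liminf_{n\to\infty}\ \frac1n\inf H(J\mid x_0),$$
where the infimum is over $(n,\eta)$-descriptions. Both positive results rest on the next lemma. Its proof adapts the affinity bound of Barron and Cover [1].

**Lemma 3.** *If $\mu$ is not recoverable, there is a joining with both marginals $\mu$ such that $P(x_0\ne x_0')>0$ and*
$$R\ge EB_\sigma(x_0'-x_0).\tag{2}$$

*Proof.* Given $y$, let $x_0'$ be a conditionally independent copy of $x_0$. The process $(x_n,x_n',y_n)$ is stationary, and $(x_0',y)$ has the same law as $(x_0,y)$. Since $\mu$ is not recoverable, $P(x_0\ne x_0')>0$.

Take an $(n,\eta)$-description, and let $P(j\mid x_0)$ be the conditional law of $J$. For each value $j$ define
$$V_j=\prod_{i=0}^{n-1}\left(\frac{p_\sigma(y_i-w_i(x_0,j))}{p_\sigma(y_i-x_i)}\right)^{1/2}\exp B_\sigma\big(w_i(x_0,j)-x_i\big).$$
Then $E(V_j\mid x_0)=1$, so
$$E\big(P(J\mid x_0)V_J\big)\le E\sum_jP(j\mid x_0)V_j=1.$$
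Jensen's inequality gives $E\log V_J\le H(J\mid x_0)$.

If each $w_i(x_0,J)$ is replaced by $x_i'$, then $E\log V_J$ becomes exactly $nEB_\sigma(x_0'-x_0)$, because $y_i-x_i'$ and $y_i-x_i$ both have density $p_\sigma$. The error per index in this replacement is at most
$$E\sup_{|t|\le\eta}|\log p_\sigma(e_0+t)-\log p_\sigma(e_0)|+\sup_{v\in\Lambda-\Lambda,\ |t|\le\eta}|B_\sigma(v+t)-B_\sigma(v)|.$$
This tends to zero with $\eta$, by continuity and the bound $|\log p_\sigma(u)|\le C(1+|u|^2)$. □

**Lemma 4.** *Let $f$ be a positive even density, with $B_f$ defined from $f$ as $B$ is from $p$. Consider finite products $P=\prod f(\cdot-z_i)$ and $P'=\prod f(\cdot-z_i')$. Suppose that $B_f(z_i-z_i')\le b_0$ for all $i$, and put $b=\sum B_f(z_i-z_i')$. Then*
$$\int\min(P,P')\ge\exp(-b-C\sqrt b),$$
*where $C$ depends only on $b_0$.*

*Proof.* Let $\tilde E$ denote expectation under the probability density $e^b\sqrt{PP'}$, and let $X=\log(P/P')$. By Jensen's inequality,
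$$\int\min(P,P')=e^{-b}\tilde Ee^{-|X|/2}\ge\exp\big(-b-\tfrac12(\tilde EX^2)^{1/2}\big).$$
Under $\tilde E$, the variable $X$ is a sum of independent terms. Each is symmetric, as the reflection $u\mapsto z_i+z_i'-u$ shows. The inequality $\sqrt{aa'}\log^2(a/a')\le4(\sqrt a-\sqrt{a'})^2$ bounds the variance of the $i$th term by $8(\exp B_f(z_i-z_i')-1)$. Hence $\tilde EX^2\le Cb$. □

## 5. Proof of Theorem 3

Let $\omega$ be the itinerary of $x_0$. By (G1), each of $\omega$ and $x_0$ determines the other almost surely.

**5.1. Proof of (a).** Put $\gamma=c_+(1/\lambda_u^-+1/\lambda_s^-)<1$, and suppose that $\mu$ is recoverable. We blur the data at scale $r=e^{-T}$, with $T$ large. We shall show that this destroys only $O(1/T)$ information per observation, but leaves an uncertainty of larger order.

Let $\xi_n$ be i.i.d. standard Gaussian vectors, independent of $x_0$ and the errors. Set $\bar e_n=e_n+r\xi_n$ and $\bar y_n=x_n+\bar e_n$.

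*Step 1: an upper bound.* We have
$$H(\omega^n\mid\bar y^n)\le H(\omega^n\mid y^n)+I(x_0;y^n\mid\bar y^n).$$
The first term is $o(n)$ by Lemma 2. For the second,
$$I(x_0;y^n\mid\bar y^n)=I(x_0;\xi^n\mid\bar y^n)\le I(x_0,\bar y^n;\xi^n)=nI(\bar e_0;\xi_0)\le nEK(r\xi_0/\sigma).$$
The last inequality holds because mutual information is at most the mean divergence of the conditional law from any fixed law, here $p_\sigma$.

Since $c_+<\infty$, Lemma 1 gives $K(r\xi_0/\sigma)\le C/T$ on the event $|\xi_0|\le r^{-1/2}$. The complementary event contributes $O(r)$ to the expectation. Therefore
$$\limsup_{n\to\infty}\frac1nH(\omega^n\mid\bar y^n)\le\frac CT.\tag{3}$$

*Step 2: homoclinic pairs.* As in [9], we alter a finite part of the itinerary. Choose distinct admissible words $a,a'$ with the same length $\ell$, the same first letter, and the same last letter. Let $\zeta=(\omega_i)_{i\notin[0,\ell)}$. By (G2), exchanging $a$ and $a'$ changes the measures of cylinders by bounded factors. Hence there is a set $G$ of values of $\zeta$, of positive probability, on which both $P(\omega^\ell=a\mid\zeta)$ and $P(\omega^\ell=a'\mid\zeta)$ are positive.

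For $\zeta\in G$, let $z,z'$ be the two corresponding points and put $v_n=z_n'-z_n$. Since $\pi$ is Hölder, $|v_n|\le Ce^{-\lambda|n|}$ for some $\lambda>0$. Moreover, for almost every $\zeta\in G$,
$$\limsup_{n\to\infty}\frac1n\log|v_n|\le-\lambda_s^-,\qquad\limsup_{n\to\infty}\frac1n\log|v_{-n}|\le-\lambda_u^-.\tag{4}$$
Indeed, for large $n$ the point $z_n'$ lies on the local stable manifold of $z_n$, so the angle between $v_n$ and $E^s(z_n)$ tends to zero. For fixed $L$ this gives
$$|v_{n+L}|\le(1+o(1))\,\|DF^L|E^s(z_n)\|\,|v_n|.$$
The ergodic theorem for $F^L$, followed by (1), proves the first assertion of (4). The second follows by reversing time.

Let $f$ be the density of $\bar e_0$. Convolution cannot decrease Hellinger affinity, so
$$B_f(t)\le\min\big(B_\sigma(t),\ |t|^2/(8r^2)\big).$$
Apply the first bound to $v_n$ when $|n|\le T/\lambda$, and the second otherwise. The terms with $|n|>T/\lambda$ have a sum bounded independently of $T$. By (4), as $n\to\infty$,
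$$B_\sigma(v_n)\le\frac{c_+/\lambda_s^-+o(1)}n,\qquad B_\sigma(v_{-n})\le\frac{c_+/\lambda_u^-+o(1)}n.$$
Thus, for almost every $\zeta\in G$,
$$b_T(\zeta):=\sum_{n\in\mathbb Z}B_f(v_n)\le(\gamma+o(1))\log T.\tag{5}$$

*Step 3: a lower bound.* Put $h_T=H(\omega^\ell\mid\zeta,(\bar y_n)_{n\in\mathbb Z})$. The entropy of a probability vector is at least one minus its largest entry, and hence at least the smaller of any two entries. Apply this to the posterior probabilities of $a$ and $a'$ given $\zeta$ and $(\bar y_n)_{|n|\le k}$. Lemma 4 applies with $b_0=\max_{\Lambda-\Lambda}B_\sigma$. Letting $k\to\infty$, we obtain
$$h_T\ge E\Big(\mathbf 1_G\,\min\big(P(\omega^\ell=a\mid\zeta),P(\omega^\ell=a'\mid\zeta)\big)\,e^{-b_T-C\sqrt{b_T}}\Big).$$
Since $\gamma<1$, (5) and Fatou's lemma give $Th_T\to\infty$. But the chain rule and stationarity give $H(\omega^{k\ell}\mid\bar y^{k\ell})\ge kh_T$ for all $k$. This contradicts (3). □

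**5.2. Proof of (b).** We show that, for small $\sigma$, (2) fails for every joining with first marginal $\mu$ and $P(x_0\ne x_0')>0$. Lemma 3 then completes the proof. None of the constants chosen below depends on $\sigma$ or on the joining.

*Step 1: constants.* Choose $c<c_-$, $\lambda_u>\lambda_u^+$, $\lambda_s>\lambda_s^+$ and $\alpha\in(0,1)$ with
$$\gamma:=(1-\alpha)\,c\,(1/\lambda_u+1/\lambda_s)>1.$$
By (1), there are integers $L,k$ and functions $\psi^\pm$ of $(\omega_{-k},\dots,\omega_k)$ such that
$$\psi^\pm(\omega)>\log\|DF^{\pm L}(\pi\omega)\|,\qquad\int\psi^+d\mu<L\lambda_u,\qquad\int\psi^-d\mu<L\lambda_s.$$
Choose $\delta\in(0,1)$ so small that $2\delta$ is less than an expansivity constant of $F|\Lambda$, and that
$$|F^{\pm L}z'-F^{\pm L}z|\le e^{\psi^\pm(\omega)}|z'-z|\quad\text{if }z=\pi\omega,\ z'\in\Lambda,\ |z'-z|\le\delta,\tag{6}$$
$$B_\sigma(t)\ge c/\log(1/|t|)\quad\text{if }0<|t|\le\delta,\ \sigma\le1.\tag{7}$$
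To arrange (7), take $r_0<1$ with $B(t)\ge c/\log(1/|t|)$ for $0<|t|\le r_0$. This settles the case $|t|/\sigma\le r_0$. The other case follows once $c/\log(1/\delta)\le\inf_{|t|\ge r_0}B(t)$.

Put $v_i=x_i'-x_i$, $D=\{i:|v_i|>\delta\}$ and $\rho=P(0\in D)$. By expansiveness, $\rho>0$.

*Step 2: the cost of a gap.* Let $a$ and $a+\ell$ be consecutive elements of $D$. Iterate (6) from the interior of this gap toward each endpoint, and use that $F^{\pm1}$ are Lipschitz on $\Lambda$. For $0<j<\ell$ this gives
$$\log\frac1{|v_{a+j}|}\le\Psi_j^-(S^a\omega),\qquad\log\frac1{|v_{a+\ell-j}|}\le\Psi_j^+(S^{a+\ell}\omega),\tag{8}$$
where
$$\Psi_j^\pm(\omega)=C_1+\sum_{k<i\le j/L}\psi^\pm(S^{\mp iL}\omega).$$
The terms with $i\le k$ have been absorbed into the constant $C_1$.

For $\ell>2k$, let $G_\ell$ be the event that
$$\Psi_j^-(\omega)\le\lambda_sj\quad\text{and}\quad\Psi_j^+(S^\ell\omega)\le\lambda_uj\qquad\text{for all }\ell^\alpha\le j<\ell/2.$$
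For $\ell\le2k$ let $G_\ell$ be empty. The event $G_\ell$ depends only on $\omega_0,\dots,\omega_{\ell-1}$. By (G3), its complement has probability at most $C\exp(-\ell^\alpha/C)$. If $S^a\omega\in G_\ell$, then (7) and (8) give
$$\sum_{a<i<a+\ell}B_\sigma(v_i)\ge c\Big(\frac1{\lambda_s}+\frac1{\lambda_u}\Big)\sum_{\ell^\alpha\le j<\ell/2}\frac1j\ge\gamma\log\ell-C_2.$$
Define $W_\ell=e^{C_2}\ell^{-\gamma}$ on $G_\ell$ and $W_\ell=1$ off $G_\ell$. Then in all cases
$$\sum_{a<i<a+\ell}B_\sigma(v_i)\ge-\log W_\ell(S^a\omega).\tag{9}$$
Since $\gamma>1$, the sum $W=\sum_\ell\int W_\ell\,d\mu$ is finite.

*Step 3: the entropy of $D$.* Fix $\theta\in(0,1)$ with $\theta C_0W\le1/2$. Give a set $\{a_1<\dots<a_q\}\subset[0,n)$ the weight
$$\theta^q\prod_{i<q}W_{a_{i+1}-a_i}(S^{a_i}\omega),$$
and let $Z_n(\omega)$ be the total weight of all subsets. The factors depend on disjoint adjacent blocks of $\omega$, so (G2) gives
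$$EZ_n\le1+n\sum_{q\ge1}\theta^q(C_0W)^{q-1}\le1+2n.$$
For any random subset, the entropy plus the mean logarithm of the weight is at most the logarithm of the total weight. Apply this to $D_n=D\cap[0,n)$ conditionally on $x_0$. By (9) and Jensen's inequality,
$$H(D_n\mid x_0)\le\log(1+2n)+n\rho\log(1/\theta)+nE\big(B_\sigma(v_0);\,0\notin D\big).\tag{10}$$

*Step 4: a description.* Partition $\Lambda$ into $M$ Borel cells of diameter at most $\delta$. Record $D_n$, and the cell of $x_i'$ for each $i\in D_n$. Two orbits compatible with $x_0$ and this record are within $2\delta$ of each other throughout $[0,n)$. By expansiveness and compactness they are within $\eta$ of each other, except at a number of times near the endpoints that depends only on $\eta$. At those times, also record the cell of $x_i'$ in a finite partition of mesh $\eta$.

With $J$ the whole record and $w_i=E(x_i'\mid x_0,J)$, this is an $(n,\eta)$-description. By (10),
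$$R\le\rho\log(M/\theta)+E\big(B_\sigma(v_0);\,0\notin D\big).$$
For small $\sigma$ we have $\inf_{|t|>\delta}B_\sigma(t)>\log(M/\theta)$. Since $\rho>0$, it follows that $R<EB_\sigma(v_0)$. □

## 6. Proof of Theorem 1

Condition on $x_0=z$. The $2\kappa$ boundary indices contribute $o(1)$ to the risk, so we consider only the others. Averaging over the sets $A_n$ is an orthogonal projection $\Pi$, and
$$\|\hat x-x\|^2=\|\Pi e\|^2+\|x-\Pi x\|^2.$$

For each possible $\kappa$-context $b$, let $U_b=\sum_\nu e_\nu\mathbf 1\{\nu\text{ has context }b\}$. If $|\nu-\nu'|>\kappa$, then $e_\nu$ is independent of the triple consisting of $e_{\nu'}$ and the two contexts. Since $Ee_\nu=0$, the corresponding summands are orthogonal. Hence
$$\sum_bE|U_b|^2\le(2\kappa+1)\,m\,E|e_0|^2.$$
The context $b$ contributes to $\|\Pi e\|^2$ the amount $|U_b|^2$ divided by its number of occurrences. So the contexts occurring more than $\sqrt m$ times contribute $O(\kappa\sqrt m)$ in expectation.

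There are only $e^{O(\kappa^2)}=m^{o(1)}$ contexts, so the remaining ones account for at most $m^{1/2+o(1)}$ indices. They contribute at most the sum of $|e_\nu|^2$ over these indices. By the Cauchy–Schwarz inequality and $E|e_0|^4<\infty$, this sum has expectation at most $m^{3/4+o(1)}$. Thus $E\|\Pi e\|^2=o(m)$, uniformly in $z$.

Next fix $k$ and an $\mathbb R^d$-valued function $\phi$ of the $k$-context. Write $\phi_n$ for its value at index $n$, and put
$$G_\phi(z)=E(|x_0-\phi_0|^2\mid x_0=z).$$
This function is continuous, because translation is continuous in $L^1$. When $\kappa\ge k$, the vector $(\phi_n)$ lies in the range of $\Pi$. Consequently, uniformly in $z$,
$$\mathcal R_m(z)\le\frac1m\sum_{n=0}^{m-1}G_\phi(z_n)+o(1).\tag{11}$$

Suppose that $\mu$ is recoverable, say $x_0=\Phi(y)$ almost surely. Replace $y_0$ by an independent Gaussian vector. Since $p>0$, the new joint law of $(x_0,y)$ is equivalent to the old one, so $x_0=\Phi(y)$ still holds almost surely. By Fubini's theorem, $x_0$ is therefore a function of $(y_n)_{n\ne0}$. Martingale convergence now gives $\inf_{k,\phi}\int G_\phi\,d\mu=0$, and integrating (11) proves the first half of (a).

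If $\mu$ is not recoverable, every estimator of $x_n$ has mean square error at least $E|x_0-E(x_0\mid y)|^2>0$. This proves the second half.

For (b), suppose that $\mathcal R_m(z^{(m)})\ge\varepsilon>0$ along a subsequence. Along a further subsequence, the empirical measures of the first $m$ iterates of $z^{(m)}$ converge to an invariant measure $\mu$. Choosing $\phi$ with $\int G_\phi\,d\mu<\varepsilon$ contradicts (11). □

## 7. Proof of Theorem 2

The main step is to bound the rate of a joining by the expectation of a function of the distance between its two coordinates.

**Lemma 5.** *If $h^*=0$, there is a bounded nondecreasing function $\beta$, with $\beta(0)=\beta(0+)=0$, such that every joining satisfies*
$$R\le E\beta(|x_0'-x_0|).$$

*Proof.* Choose $\delta_0>\delta_1>\cdots$ tending to zero, with $\delta_0>\operatorname{diam}\Lambda$, such that
$$\limsup_{n\to\infty}\frac1n\log N(n,\delta_j,\eta)<2^{-j}\qquad\text{for all }j\ge1,\ \eta>0.$$
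Put $\tau_0=1$. For $j\ge1$, choose a proper multiple $\tau_j$ of $\tau_{j-1}$ with $N(\tau_j,\delta_j,\delta_{j+1})\le\exp(2^{-j}\tau_j)$. For $j\ge0$ set
$$M_j=N(\tau_j,\delta_j,\delta_{j+1}),\qquad a_j=\tau_j^{-1}\log(2M_j).$$
Then $\sum a_j<\infty$.

A *$j$-block* is an interval $[i\tau_j,(i+1)\tau_j)$. Call it *flagged* if $|x_n'-x_n|>\delta_{j+1}/4$ for some $n$ in the block, and let $\rho_j$ be the probability of this event. A flagged $j$-block lies in a flagged $(j+1)$-block, so $\rho_j\le\rho_{j+1}$. For each $j$, fix a finite Borel partition of $\Lambda$ into cells of $d_{\tau_j}$-diameter at most $\delta_{j+1}/2$.

By induction on $j$, we attach to each $j$-block, with left endpoint $b$, a closed set that contains $x_b'$ and has $d_{\tau_j}$-diameter at most $\delta_{j+1}$. For each $j$ these sets come from a finite family.

- If the block is not flagged, take the closed $\delta_{j+1}/4$-neighborhood, in the metric $d_{\tau_j}$, of the cell containing $x_b$. This set is determined by $x_0$.
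- If the block is flagged, the sets attached to its $(j-1)$-blocks confine $x_b'$ to a set of $d_{\tau_j}$-diameter at most $\delta_j$. (For $j=0$ use $\Lambda$.) For each of the finitely many sets that can arise in this way, fix a cover by $M_j$ closed sets of $d_{\tau_j}$-diameter at most $\delta_{j+1}$. Take the first member containing $x_b'$, and record its index.

Let $n$ be a multiple of $\tau_k$. The flags and indices of all $j$-blocks in $[0,n)$ with $j\le k$ form an $(n,\delta_{k+1})$-description $J$.

To bound its entropy, reveal the flags from level $k$ downward, and then the indices. The flags at level $k$ cost at most $(n/\tau_k)\log2$. At level $j<k$, only blocks inside flagged $(j+1)$-blocks need be examined, at a cost of at most $(n\rho_{j+1}/\tau_j)\log2$. The indices at level $j$ cost at most $(n\rho_j/\tau_j)\log M_j$. Letting $k\to\infty$ gives
$$R\le\sum_{j\ge0}a_j\rho_{j+1}.$$
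By uniform continuity, there is $r_j>0$ such that the $(j+1)$-block starting at $0$ is unflagged whenever $|x_0'-x_0|\le r_j$. The function $\beta(r)=\sum_ja_j\mathbf 1\{r>r_j\}$ has the required properties. □

*Proof of Theorem 2.* (i)⇒(ii). Take $\beta$ from Lemma 5. By Proposition 1(b), choose $p$ and $r_0>0$ so that $B(t)>\beta(|t|)$ for $0<|t|\le r_0$. Choose $r_1>r_0$ so that $B(t)>\sup\beta$ for $|t|\ge r_1$. Let $\sigma\le1$ be so small that $\beta(\sigma r_1)<\inf_{|t|\ge r_0}B(t)$.

Considering the three ranges of $|t|/\sigma$ cut out by $r_0$ and $r_1$, we find that $B_\sigma(t)>\beta(|t|)$ for every $t\ne0$. By Lemmas 3 and 5, every invariant measure is recoverable. Now apply Theorem 1(b).

(ii)⇒(iii). This follows from Theorem 1(a).

(iii)⇒(i). Suppose that $h^*>a>0$. By Lemma 1, choose $\delta>0$ with $K(t/\sigma)\le a/2$ for $|t|\le\delta$. We construct a joining by the usual method for variational principles; compare [11].

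By the definition of $h^*$, there is $\eta>0$ with the following property. For infinitely many $n$ there is a set $E_n$ of at least $e^{an}$ points whose pairwise $d_n$-distances lie in $(\eta,\delta]$. Let $\nu_{n,0}$ be the law of a pair whose first coordinate is uniform on $E_n$ and whose second is a fixed element of $E_n$. Let $\nu_{n,i}$ be its image under $(F\times F)^i$, and let $\bar\nu_n=n^{-1}\sum_{i<n}\nu_{n,i}$. Any subsequential weak limit $\nu$ of the $\bar\nu_n$ is the law of a joining with $|x_0-x_0'|\le\delta$ almost surely.

Let $Q_i$ be the cell of $x_i$ in a finite partition of mesh at most $\eta$, and let $Q'$ be the cell of $x_0'$ in another finite partition. Choose both partitions with boundaries null for the marginals of $\nu$. Under $\nu_{n,0}$, the sequence $Q^n$ is uniform on $|E_n|$ values. Cutting $[0,n)$ into blocks of length $k$ in each of the $k$ possible ways, we get
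$$an\le\frac1k\sum_{i<n}H_{\nu_{n,i}}(Q^k)+O(k)\le\frac nkH_{\bar\nu_n}(Q^k\mid Q')+O(k).$$
The second inequality holds because $Q'$ is constant under each $\nu_{n,i}$ and conditional entropy is concave in the measure. Let $n\to\infty$, and then refine the second partition. This gives $H_\nu(Q^k\mid x_0')\ge ak$ for all $k$.

Now add noise independent of $(x_0,x_0')$. Comparing the conditional law of $y^k$ with $\prod_ip_\sigma(\cdot-x_i')$ shows that $I(x_0;y^k\mid x_0')\le ak/2$. Hence
$$H(Q^k\mid y^k)\ge H(Q^k\mid x_0')-I(x_0;y^k\mid x_0')\ge ak/2.$$
By Lemma 2, the first marginal of $\nu$ is not recoverable, contrary to (iii). □

## 8. Appendix: Rough Densities

*Proof of Proposition 1.* Let $b_0=1$ and $b_{\pm j}=\varepsilon_1j^{-2}$ for $j\ge1$. Take frequencies with $N_1\ge1$ and $N_{j+1}\ge2N_j$, and put $N_0=0$ and $N_{-j}=-N_j$. Define
$$w(u)=\sum_{j\in\mathbb Z}b_je^{iN_j|u|^2},\qquad Z=\int gw^2,\qquad p=gw^2/Z.$$
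The function $w$ is real, continuous and even, and $|w-1|\le4\varepsilon_1$. Fix $\varepsilon_1$ so small that $w\ge1/2$, $Z\le3/2$ and $|p/g-1|\le\varepsilon$ for every choice of frequencies.

With $U$ a standard Gaussian vector,
$$Ze^{|t|^2/8-B(t)}=E\,w(U+t/2)\,w(U-t/2)=\sum_{j,k}b_jb_k\Phi_{jk}(t).$$
Writing $\Delta=N_j-N_k$, a Gaussian integration gives
$$\Phi_{jk}(t)=(1-2i\Delta)^{-d/2}\exp\left\{|t|^2\left(\frac{i\Delta}4-\frac{(N_j+N_k)^2}{2(1-2i\Delta)}\right)\right\}.$$
In particular $\Phi_{jj}(t)=\exp(-2N_j^2|t|^2)$.

For $j\ne k$ put $N=\max(|N_j|,|N_k|)$, so that $N/2\le|\Delta|\le2N$. The coefficient of $|t|^2$ has nonpositive real part and modulus at most $3N$. Therefore
$$|\Phi_{jk}(t)-\Phi_{jk}(0)|\le N^{-1/2}\min(2,3N|t|^2)\le3|t|.$$
Since $\sum b_j<\infty$ and $B(0)=0$, we conclude that, as $t\to0$,
$$1-e^{-B(t)}=\frac2Z\sum_{j\ge1}b_j^2\big(1-e^{-2N_j^2|t|^2}\big)+O(|t|).\tag{12}$$

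(a) For $c=0$ take $p=g$. Otherwise let $N_j=2^j\exp(\lambda j^3)$ with $\lambda>0$. If $N_{k+1}^{-1}<|t|\le N_k^{-1}$, the sum in (12) equals
$$\sum_{j>k}b_j^2+O(k^{-4})\sim\frac{\varepsilon_1^2}{3k^3},$$
while $\log(1/|t|)\sim\lambda k^3$. Hence $c_-=c_+=2\varepsilon_1^2\lambda/(3Z)$. The constant $Z$ is continuous in $\lambda$, by dominated convergence, and is bounded above and away from zero. So every value in $(0,\infty)$ is attained.

(b) Choose the frequencies so large that $\beta(1/N_k)+N_k^{-1/2}\le b_{k+1}^2/2$ for all $k\ge1$. Suppose that $N_{k+1}^{-1}<|t|\le N_k^{-1}$ with $k$ large. Keeping only the term $j=k+1$ in (12), we get
$$B(t)\ge b_{k+1}^2-C|t|>\beta(|t|).\qquad\square$$
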